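# Incremental Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unidirectional networks of Hartline and Sharp, edges arrive over time and each must keep one direction throughout. We ask how much connectivity a single orientation can preserve at all levels, when edges have unit capacity and the whole sequence is known in advance. With one level, Nash-Williams' theorem preserves half the connectivity of every pair, rounded down. We show that this theorem has no incremental version, even approximately. For every $K$ there is a network in which every orientation, at some level, denies two arc-disjoint paths to a vertex that has $K$ edge-disjoint paths from a fixed source. It is NP-hard to tell such networks from those that attain Nash-Williams' bound within a factor $1-\epsilon$. In contrast, every network has an orientation in which, at every level, any two vertices of a subgraph with $\tau$ edge-disjoint spanning trees are joined by $(\frac12-o(1))\tau$ arc-disjoint paths. The constant is optimal, and the error term depends only on $\tau$. The proof of this last result does not give an efficient algorithm.

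**keywords** Incremental Flow, Incremental Networks, Graph Orientation, Edge-Connectivity, Partial Coloring, Hardness of Approximation

## 1 Introduction

An incremental problem asks for one set of decisions that serves every stage of a changing instance. Such problems have been studied for facility location [13] and, by Hartline and Sharp [7], for maximum flow. Hartline and Sharp ask whether a tractable problem keeps its good behavior when it is made incremental. Their fractional directed and bidirectional problems are linear programs. Their *unidirectional* problem, in which an undirected edge may only ever be used one way, is NP-hard, and they give no approximation guarantee for it.

This paper studies the cost of that commitment to directions. We must orient a growing graph once, but flow may be rerouted freely between levels. For a single level the cost is known exactly. Nash-Williams [9] proved that every graph has an orientation in which each pair joined by $\lambda$ edge-disjoint paths keeps $\lfloor\lambda/2\rfloor$ arc-disjoint paths each way, and such an orientation can be found in polynomial time [5]. The same bound holds for two levels at once (see Király and Szigeti [8]). Bernáth et al. [4], in the work closest to ours, show that it can fail for three. This leaves open whether some approximate form holds for every number of levels.

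The answer depends on which connectivity is to be preserved. For *local* connectivity, no guarantee beyond a single path is possible: no constant amount of edge-connectivity ensures two directed paths, even from a fixed source (Theorem 3.1). The best achievable ratio is also NP-hard to approximate within any constant (Theorem 3.3). For pairs that lie in a highly connected *subgraph*, growth costs only a constant factor. One orientation serves all such subgraphs at all levels, and it is asymptotically optimal when connectivity is measured by disjoint spanning trees (Theorem 4.1). Figure 1 collects the results.

Several ideas are borrowed. The depth-first layout of Section 3 is in the spirit of the tree hypergraphs of Pach, Tardos and Tóth [12]. Section 4 combines Beck's pigeonhole method for partial colorings [2] with contraction of highly connected subgraphs, as used by Benczúr and Karger [3]. The use of thin trees to correct parities goes back to Goddyn [6].

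We do not settle whether a constant factor is possible for one prescribed pair. We also do not determine the worst ratio as a function of the number of vertices.

A road system whose one-way streets cannot be reversed as the city expands is a natural instance of the model. Another is a network whose links have quality grades, where each class of traffic may use only the links above its own threshold.

| pairs to be served | directed paths that can be guaranteed | reference |
|---|---|---|
| all pairs, at level $i$ | $\lambda/6^i$, for $\lambda\ge2$ | Proposition 2.1 |
| one prescribed ordered pair | $\lambda/O(\log\lambda)$ | Proposition 2.2 |
| one source, all sinks | not even 2, for any constant $\lambda$ | Theorem 3.1 |
| pairs in a subgraph with $\tau$ disjoint spanning trees | $\tau/2-O(\sqrt\tau\log^{3/2}\tau)$ | Theorem 4.1 |
| all pairs, when the whole level is $\lambda$-edge-connected | $\Omega(\lambda)$, for $\lambda\ge 2$ | Corollary 4.3 |
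| the same, for $\lambda\ge C/\delta^2$ | $(\frac12-\delta)\lambda$ † | Theorem 4.4 |

Figure 1: $\lambda$ is the undirected connectivity at the level in question. †: uses the strong thin tree theorem [11].

## 2 Incremental Orientation

### 2.1 Incremental Networks

An *incremental network* is a sequence of undirected graphs $G_1\subseteq\dots\subseteq G_k$ on a common set of $n$ vertices. Edges have unit capacity, and parallel edges and isolated vertices are allowed. The indices are *levels*. An *orientation* $D$ gives each edge of $G_k$ a direction, and $D_i$ is its restriction to $G_i$.

For a graph or digraph $H$, let $\lambda(H;u,v)$ be the largest number of edge-disjoint paths from $u$ to $v$, and let $\lambda(H)$ be its minimum over ordered pairs. By Menger's theorem these are also minimum cut sizes. A digraph is *$p$-arc-connected* if at least $p$ arcs leave every nonempty proper vertex set. A graph is *$\tau$-tree-connected* if it has $\tau$ edge-disjoint spanning trees. Logarithms are to base 2.

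Every unidirectional incremental $s$-$t$ flow in the sense of [7], integral or not, follows some orientation $D$, and so has value at most $\lambda(D_i;s,t)$ at level $i$. Conversely, the averaging algorithm of [7] turns any orientation into such a flow with values at least $\lambda(D_i;s,t)/k$.

### 2.2 The Incremental Orientation Problem

The *ratio* of $D$ is the minimum of
$$\frac{\lambda(D_i;u,v)}{\lfloor\lambda(G_i;u,v)/2\rfloor}$$
over all levels and all ordered pairs with $\lambda(G_i;u,v)\ge2$. The *max ratio problem* asks for an orientation of largest ratio.

An optimal choice at one level can ruin the next. Let $G_1$ consist of two $K$-cycles joined by a perfect matching. Direct both cycles, and direct all but one of the matching edges from the first cycle to the second. This has ratio 1. Now let $G_2$ join a new vertex $u$ to all of the first cycle and a new vertex $v$ to all of the second. Then $\lambda(G_2;v,u)=K$, but $\lambda(D_2;v,u)\le1$.

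Two simple bounds show that a complete failure requires both many levels and many pairs.

**Proposition 2.1** *Every network has an orientation in which, for every cut of every $G_i$, at least a $6^{-i}$ fraction of the non-bridge edges of the cut point each way. Hence $\lambda(D_i;u,v)\ge6^{-i}\lambda(G_i;u,v)$ whenever $\lambda(G_i;u,v)\ge2$.*

*Proof.* We maintain a directed circulation $h_i$ with values in $[1,6^i-1]$ on the non-bridge edges of $G_i$, starting from $h_0=0$. By Seymour's theorem [14], these edges carry a circulation $f$ with values in $\{\pm1,\dots,\pm5\}$. Direct those not yet directed so that $f$ is positive on them, and put $h_i=6h_{i-1}+f$. A circulation sends equal amounts both ways across a cut, which gives the first claim. If $\lambda(G_i;u,v)\ge2$, no $u$-$v$ path uses a bridge, which gives the second. $\square$

**Proposition 2.2** *For any prescribed $s,t$ there is an orientation with $\lambda(D_i;s,t)\ge\lambda/(2+2\log\lambda)$ at every level where $\lambda=\lambda(G_i;s,t)\ge1$.*

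*Proof.* For $j=0,1,\dots$ consider the first level with an $s$-$t$ flow $f$ of value $2^j$. Suppose the edges directed so far are those used by directed 0/1 flows $g_0,\dots,g_{j-1}$. Direct the others provisionally along $f$. Then $(f+g_0+\dots+g_{j-1})/(j+1)$ is a feasible directed flow, so there is an integral one $g_j$ of value at least $2^j/(j+1)$. Keep the new directions only on the edges that $g_j$ uses. $\square$

## 3 Local Connectivity

Fix a source $s$. An orientation *fails at $K$* if there are a level $i$ and a vertex $t$ with $\lambda(G_i;s,t)\ge K$ and $\lambda(D_i;s,t)\le1$.

### 3.1 Impossibility

**Theorem 3.1** *For every $K\ge2$ there is a network with $\log\log n=O(K\log K)$ in which every orientation fails at $K$. In particular, the max ratio can be $O(\log\log\log n/\log\log n)$.*

The network forces some long paths to be directed, and then tries every guess of which paths these are. The guesses are arranged so that the edges added for earlier, wrong guesses do not help against the right one. We describe the construction in a general form that Section 3.2 will use again.

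We are given finite sets $I_1,\dots,I_K$, each partitioned into *groups* of size $K$. For each $d<K$ we are also given a nonempty family $\Pi_d$ of injections $I_{d+1}\to I_d$.

**The Tree** The nodes of depth $d$, for $1\le d\le K$, are the sequences $(\pi_1,\dots,\pi_{d-1})$ with $\pi_j\in\Pi_j$. The parent of a node is obtained by dropping its last entry. Each node of depth $K$ has one further child, called a *probe node*.

**Wires and Sinks** A node $x$ of depth $d\le K$ has a new vertex, a *sink*, for each group of $I_d$. For each $a\in I_d$ it has a path $W(x,a)$, a *wire*, that ends at the sink of the group containing $a$. The internal vertices of wires are called *taps*. Each tap is internal to one wire and is owned by one node.

The wires of the root start at $s$. If $x=(x',\pi)$, then $x$ owns a tap on $W(x',\pi(a))$, and $W(x,a)$ starts at this tap. We call $W(x',\pi(a))$ the *parent* of $W(x,a)$. The *chain* of a wire consists of the wire and its ancestors. Since the maps are injective, distinct wires of one node have chains with no wire in common.

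**Probes** Let $z$ be the probe node below $x$. For each wire of $x$, the node $z$ has a new vertex, a *probe*. It also owns one tap on each of the $K$ wires of that wire's chain, and these $K$ taps are joined to the probe by edges.

**Linkage** Fix a depth-first traversal of the tree. Each node owns at most one tap on any wire. Along every wire, from start to end, we place the taps in *decreasing postorder* of their owners. The levels are the nodes in *preorder*. The level of a probe node adds the edges at its probes. The level of any other node adds all edges of its wires.

Given an orientation, a wire is *forward* if it is a directed path from its start to its end, and *backward* if it is a directed path the other way. It may be neither. A wire is *good* if every wire in its chain is forward.

**Lemma 3.2** *If an orientation does not fail at $K$, then every sink has a forward wire, and no wire of depth $K$ is good.*

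*Proof.* We make three observations.

1. At its own level, every sink or probe $t$ is $K$-edge-connected to $s$. This is clear for sinks of the root. Otherwise $t$ is joined, by wires or edges, to taps on $K$ distinct wires. Continuing along those wires to their ends gives $K$ edge-disjoint paths from $t$ to earlier sinks. By induction, a cut with fewer than $K$ edges has all earlier sinks on the side of $s$. It therefore has $t$ on that side too.

2. At the level of a node $x$, all taps on the wires of $x$ have degree 2, because their owners are proper descendants of $x$. A path from $s$ to a sink of $x$ must therefore traverse one of that sink's wires from start to end. So a sink that is reachable from $s$ at its own level has a forward wire.

3. Let $W_1,\dots,W_K$ be the chain of a good wire $W_K$ of depth $K$. Let $t$ be its probe and $z$ the probe node. At the level of $z$ there are no two arc-disjoint paths from $s$ to $t$.

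To prove observation 3, let $Y$ consist of $t$ and, on each $W_j$, all taps up to and including the tap of $z$. A tap preceding that of $z$ is owned by a node that follows $z$ in postorder. Such a node either follows $z$ in preorder or is an ancestor of $z$. In the first case its tap still has degree 2. In the second case its tap is the start of $W_{j+1}$, since only the ancestor of depth $j+1\le K$ owns a tap on $W_j$. Conversely, the start of $W_{j+1}$ does precede the tap of $z$, so it lies in $Y$.

At the level of $z$, the only edges with exactly one end in $Y$ are therefore the first edge of $W_1$ and, on each $W_j$, the edge following the tap of $z$. All these wires are forward, so exactly one arc enters $Y$.

The first claim of the lemma follows from observations 1 and 2, and the second from observations 1 and 3. $\square$

*Proof of Theorem 3.1.* Take $|I_d|=K^{K+1-d}$, and let $\Pi_d$ contain all injections. Suppose that some orientation does not fail at $K$. We find, for each $d\le K$, a node of depth $d$ in which every sink has a good wire.

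By Lemma 3.2 the root is such a node. If $x$ is such a node of depth $d<K$, it has at least $|I_d|/K=|I_{d+1}|$ good wires. So $x$ has a child all of whose wires have good parents. Each sink of that child has a forward wire, and this wire is good. At depth $K$ we obtain a good wire, contradicting Lemma 3.2.

With $R=K^K$, the tree has at most $(K+1)(R!)^K$ nodes, and each accounts for at most $2R$ vertices. Hence $\log\log n=O(K\log K)$. $\square$

### 3.2 Inapproximability

Restricting the guesses turns the construction into a reduction.

**Theorem 3.3** *Fix $\epsilon>0$ and $K\ge2$. It is NP-hard to distinguish networks that have an orientation of ratio at least $1-\epsilon$ from networks in which every orientation fails at $K$. Hence max ratio has no constant-factor approximation unless P = NP.*

Let $r=2g+1$, where $g\ge1$ is a constant with $2g/r\ge1-\epsilon$. Call an $r$-uniform hypergraph *balanced* if it has a red-blue coloring with at least $g$ vertices of each color in every edge. Austrin, Guruswami and Håstad [1] proved that it is NP-hard to distinguish balanced hypergraphs from those in which every 2-coloring has a monochromatic edge.

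We are given such an instance, with $N$ vertices and at least one edge. Increasing $K$ only strengthens the theorem, so we assume that $2r$ divides $K$. Put $c=NK$ and $\eta=(3c)^{-K}$.

**Bundles and Cells** The set $I_d$ consists of $U_d$ *cells*. Each cell consists of $c$ *bundles*, and each bundle of $T_d$ groups. The groups of $I_{d+1}$ correspond one-to-one to the cells of $I_d$. The numbers $T_d$ and $U_d$ are fixed below.

**Labels** For odd $d$, label each bundle by a hypergraph vertex, so that every cell has $K$ bundles for each vertex. Elements inherit the label of their bundle. In each group, mark half of the elements red and half blue.

**Patterns** For even $d$, a *pattern* is any sequence of $K$ distinct elements of a cell. For odd $d$ we require in addition that it consist of $K/r$ consecutive $r$-tuples, each of a single color and with labels forming a hypergraph edge. Every cell of $I_d$ has the same number $P_d$ of patterns, and $1\le P_d\le(cT_dK)^K$.

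**Sizes** Set $T_1=1$ and $T_{d+1}=4P_d/\eta$. Then set $U_K=1$ and $U_d=cT_{d+1}U_{d+1}$ for $d<K$.

**Guesses** For $d<K$, choose a prime $q$ with $U_d\le q\le2U_d$, and note that $q\ge P_d$. Number the cells, and the patterns in each cell, from zero. For each $\alpha,\beta\in\mathbb Z_q$, the family $\Pi_d$ contains the injection that maps the group corresponding to cell $u$ onto that cell's pattern number $((\alpha u+\beta)\bmod q)\bmod P_d$. For random $\alpha,\beta$, the patterns chosen in different cells are pairwise independent, and each pattern has probability at least $1/(2P_d)$.

Since $K$ is constant, all these quantities are polynomial in $N$, and the network can be built in polynomial time.

**Lemma 3.4** *If the hypergraph is balanced, some orientation has ratio at least $2g/r$. If it is not 2-colorable, every orientation fails at $K$.*

[Balanced] Fix a coloring that witnesses balance. Make a wire of odd depth forward if its mark is the color of its label, and backward otherwise. Make a wire of even depth forward if its parent is backward, and backward otherwise. Every sink then has at least $\theta=Kg/r$ wires of each kind, and every chain of length $K$ has $K/2\ge\theta$ of each kind. Direct a probe edge toward the probe if its tap is on a backward wire, and away from the probe otherwise.

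Every sink or probe has $\theta$ arc-disjoint paths arriving from $s$ or from earlier sinks. For a probe, use the backward wires of its chain. For a sink, trace each forward wire back through its chain until reaching $s$ or a backward wire. In the latter case, begin the path at the end of that backward wire. These paths lie in different chains, so they are arc-disjoint. Symmetrically, every sink or probe has $\theta$ arc-disjoint paths leading to $s$ or to earlier sinks.

The induction of observation 1 now shows that every sink and probe, from its own level on, has $\theta$ arc-disjoint paths from $s$ and $\theta$ to $s$. By Menger's theorem the same bound holds between any two of them. Sinks and probes have degree $K$, so all these pairs have ratio at least $\theta/(K/2)=2g/r$. Every other pair includes a tap, which has degree at most 3, and so needs only one path. Such a path exists because each wire is directed and, inductively, has both ends in the strong component of $s$.

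[Not 2-colorable] Suppose that some orientation does not fail at $K$. At a given node, identify the elements of $I_d$ with its wires. Call a bundle *good* if it contains a good wire, and a cell *good* if all its bundles are good.

A good cell has a pattern consisting of good wires. For even $d$ this holds because $c\ge K$. For odd $d$, choose one bundle for each hypergraph vertex and one good wire in each of these bundles. Their marks form a 2-coloring, which has a monochromatic edge. This gives one $r$-tuple, and we repeat with unused bundles until we have $K/r$ tuples.

We claim that some node of depth $d$ has at most an $\epsilon_d=(3c)^{d-1}\eta$ fraction of bad cells. By Lemma 3.2 the root has none. Given such a node of depth $d<K$, choose a child by picking $\alpha,\beta$ at random. Each bundle of the child corresponds to $T_{d+1}$ cells of the parent. For all but a $2\epsilon_d$ fraction of the bundles, at least half of these cells are good.

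For such a bundle, let $X$ count the cells whose chosen pattern consists of good wires. Then $\mathbb EX\ge T_{d+1}/(4P_d)=1/\eta$. Pairwise independence gives $\operatorname{Var}X\le\mathbb EX$, so $\Pr[X=0]\le\eta$ by Chebyshev's inequality. If $X>0$, then all wires of some sink in the bundle have good parents. One of them is forward by Lemma 3.2, so the bundle is good.

Some child therefore has at most a $2\epsilon_d+\eta$ fraction of bad bundles. Its fraction of bad cells is at most $c(2\epsilon_d+\eta)\le\epsilon_{d+1}$, which proves the claim. Since $\epsilon_K<1$, there is a good wire of depth $K$, contradicting Lemma 3.2. $\square$

Lemma 3.4 and the size bound prove Theorem 3.3.

## 4 Highly Connected Subgraphs

The paths in Section 3 run through vertices of degree 3. When connectivity comes instead from a highly connected subgraph, it can be preserved.

**Theorem 4.1** *There is an absolute constant $C$ such that every incremental network has an orientation with the following property. For every level $i$, every $\tau\ge2$, and every two vertices $u,v$ of a $\tau$-tree-connected subgraph of $G_i$,*
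$$\lambda(D_i;u,v)\ \ge\ \tau/2-C\sqrt\tau\,\log^{3/2}\tau .$$

Two vertices joined by $\tau$ parallel edges show that the constant $\frac12$ is optimal. By the theorem of Nash-Williams and Tutte [10, 15], a $\lambda$-edge-connected graph is $\lfloor\lambda/2\rfloor$-tree-connected. So pairs in a $\lambda$-edge-connected subgraph receive $(\frac14-o(1))\lambda$ paths. We do not know whether this $\frac14$ can be raised.

For a single value of $\tau$, one could orient each such subgraph when it appears and then contract it. The difficulty is that the same edge may be needed for many values of $\tau$, in differently contracted graphs. The next lemma orients all of these graphs together. Let $\varphi(w)=\log(1+2w)/w$, which is decreasing for $w>0$.

**Lemma 4.2** *Let $\mathcal Q$ be a finite family of digraphs whose arc sets are subsets of a finite set $E$. An element of $E$ may have unrelated ends in different members. Suppose that each $Q\in\mathcal Q$ comes with positive integers $p_Q,w_Q$, that its underlying graph is $(2p_Q+w_Q)$-tree-connected, and that*
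$$\sum_{Q\ni e}\varphi(w_Q)<1\qquad\text{for every }e\in E.$$
*Then there is a subset of $E$ whose reversal makes every $Q$ $p_Q$-arc-connected.*

*Proof.* For $y\in\{-1,0,1\}^E$, let $Q_y$ be obtained from $Q$ by reversing the arcs with $y_e=-1$ and deleting those with $y_e=0$. Call two vertices equivalent if they are equal or if $Q_y$ has $p_Q$ arc-disjoint paths between them in each direction. By Menger's theorem this is an equivalence relation.

Say that $y$ is *admissible* if, in every $Q_y$, each equivalence class has as many entering as leaving arcs. The zero vector is admissible. Choose an admissible $y$ of largest support. Let $r_Q+1$ be the number of classes of $Q_y$, and let $F_Q$ be the set of arcs of $Q$ that join different classes and have $y_e=0$. We first show that
$$|F_Q|\ge w_Qr_Q.\tag{1}$$

Any two classes are separated by a vertex set with fewer than $p_Q$ leaving arcs in $Q_y$. Such a set splits no class. By admissibility it has equally many entering arcs, so at most $2p_Q-2$ arcs of $Q_y$ cross it. Start with all classes in one block, and repeatedly use such a set to split a block that contains two classes. After $r_Q$ splits all classes are separated. Hence at most $(2p_Q-2)r_Q$ arcs of $Q_y$ join different classes. Each of the $2p_Q+w_Q$ spanning trees has at least $r_Q$ edges between classes, and (1) follows.

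Suppose that $F=\bigcup_QF_Q$ is nonempty. Give each $A\subseteq F$ a *signature*. For each $Q$, and for all but one fixed class of $Q_y$, the signature records the number of arcs of $A\cap F_Q$ leaving the class minus the number entering it, with directions as in $Q$.

If $f$ arcs of $F_Q$ meet a class, its entry takes at most $f+1$ values. Within $Q$ these numbers $f$ sum to at most $2|F_Q|$. By the inequality of arithmetic and geometric means, and then by (1), the logarithm of the number of signatures is at most
$$\sum_{Q:\,r_Q>0}r_Q\log\Bigl(1+\frac{2|F_Q|}{r_Q}\Bigr)=\sum_{Q:\,r_Q>0}|F_Q|\,\varphi\Bigl(\frac{|F_Q|}{r_Q}\Bigr)\le\sum_{e\in F}\ \sum_{Q\ni e}\varphi(w_Q)<|F|.$$

So two distinct sets $A,A'\subseteq F$ have the same signature. Put $y'=y+\mathbf 1_A-\mathbf 1_{A'}$. Since $y$ vanishes on $F$, this is a $\{-1,0,1\}$ vector that extends $y$ and has larger support.

In $Q_{y'}$, every old class still has equally many entering and leaving arcs. For the recorded classes this holds because the signatures agree, and any new arc of $Q$ outside $F_Q$ lies within a class. For the remaining class it holds because the net outflows of all classes sum to zero. Adding arcs can only merge classes, so $y'$ is admissible. This contradicts the choice of $y$.

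Thus $F$ is empty, and (1) gives $r_Q=0$ for every $Q$. Each $Q_y$ is therefore $p_Q$-arc-connected, and it remains so when the deleted arcs are restored. $\square$

*Proof of Theorem 4.1.* For $j\ge1$ and a constant $B\ge2$, put
$$w_j=\lceil Bj\log^3(j+1)\rceil,\qquad p_j=w_1+\dots+w_j,\qquad \tau_j=2p_j+w_j.$$
Then $\sum_j\varphi(w_j)=O((\log B)/B)$, and we fix $B$ so that this sum is less than 1.

Give the edges arbitrary reference directions. For each $j$ separately, pass through the levels while maintaining a partition of the vertices into *clusters*, initially singletons. At level $i$, consider $G_i$ with each cluster contracted and loops removed. While this graph has a $\tau_j$-tree-connected subgraph $Q$ on at least two vertices, add $Q$ to $\mathcal Q$ with $p_Q=p_j$ and $w_Q=w_j$, and merge its clusters.

Only finitely many $j$ contribute. Once an edge has been placed in some $Q$, its ends lie in one cluster, so it belongs to at most one member of $\mathcal Q$ for each $j$. Lemma 4.2 therefore applies. Let $D$ be the resulting orientation.

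Every cluster formed for $j$ by level $i$ induces a $p_j$-arc-connected subgraph of $D_i$. This follows by induction over the merges, since a cut of a new cluster either splits one of the merged clusters or is a cut of $Q$.

Now let $H$ be a $\tau$-tree-connected subgraph of $G_i$, with $\tau_j\le\tau<\tau_{j+1}$. Identifying vertices preserves tree-connectivity. Hence, at the end of level $i$, all of $H$ lies in one cluster for $j$. Its pairs are joined by at least $p_j$ arc-disjoint paths.

Since $\tau<\tau_{j+1}=2p_j+3w_{j+1}$, we have $p_j>\tau/2-\frac32w_{j+1}$. Since $\tau\ge p_j=\Omega(j^2\log^3(j+1))$, we have $w_{j+1}=O(\sqrt\tau\log^{3/2}\tau)$. For $\tau<\tau_1$ the statement is trivial when $C$ is large enough. $\square$

### 4.1 Global Connectivity

For the connectivity of the whole network, a constant ratio holds at all levels, including those where the connectivity is small.

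**Corollary 4.3** *There is an absolute constant $\rho>0$ such that every network has an orientation with $\lambda(D_i)\ge\rho\lfloor\lambda(G_i)/2\rfloor$ for all $i$.*

*Proof.* Start from the orientation of Theorem 4.1. Let $G_\ell$ be the first 2-edge-connected level; if there is none, there is nothing to prove. Redirect the edges of $G_\ell$ by Proposition 2.1, applied to $G_\ell$ as a one-level network. For $i\ge\ell$, every cut now has at least one leaving arc, and at least a sixth as many as it had before. Thus $\lambda(D_i)\ge\max\{1,(\frac1{24}-o(1))\lambda(G_i)\}$, where $o(1)$ depends only on $\lambda(G_i)$. $\square$

At high connectivity, Nash-Williams' constant $\frac12$ can be approached. Here, and only here, we use the strong thin tree theorem from the recent preprint [11]. It states that, for a universal constant $C_0$, every $\lambda$-edge-connected loopless multigraph has a spanning tree containing at most a $C_0/\lambda$ fraction of every cut.

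**Theorem 4.4** *For each $0<\delta<\frac12$, every network has an orientation with $\lambda(D_i)\ge(\frac12-\delta)\lambda(G_i)$ at all levels where $\lambda(G_i)\ge2C_0/\delta^2$.*

*Proof.* For $j\ge0$, put $\lambda_j=(2C_0/\delta^2)(1+\delta)^j$. Let $L_j$ be the first $G_i$ with $\lambda(G_i)\ge\lambda_j$, as long as one exists. Let $H_j$ consist of the edges of $L_j$ that are not in $L_{j-1}$, where $L_{-1}$ has no edges.

A thin spanning tree of $L_j$ contains an edge set $J_j$ with the same odd-degree vertices as $H_j$. Add a separate copy of $J_j$ to $H_j$, orient the result so that in-degree equals out-degree everywhere, and discard the copy. In any cut, the numbers of $H_j$-arcs in the two directions then differ by at most $C_0/\lambda_j$ times the size of that cut in $L_j$. Direct all remaining edges arbitrarily.

In a cut of $L_j$ with $m$ edges, the two directions therefore differ by at most
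$$m\sum_{\ell\le j}\frac{C_0}{\lambda_\ell}\le m\cdot\frac{\delta^2}{2}\cdot\frac{1+\delta}{\delta}\le\delta m.$$
If $\lambda_j\le\lambda(G_i)<\lambda_{j+1}$, then $G_i$ contains $L_j$, and so
$$\lambda(D_i)\ge\frac{1-\delta}{2}\lambda_j\ge\frac{1-\delta}{2(1+\delta)}\lambda(G_i)\ge\Bigl(\frac12-\delta\Bigr)\lambda(G_i).\qquad\square$$
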